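# A column replacement proof of identifiability for nonnegative blind source separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the identifiability theorem of Yang, Xiang and Xie for maximum contrast analysis. The theorem concerns noiseless nonnegative mixtures with a square nonsingular mixing matrix. It states that if each source has a pure sample, every solution of a constrained determinant maximization problem separates the sources. Earlier proofs compare volumes, or establish a sharp bound on the determinant and then study its equality case. The present proof does neither. After a change of variables, it uses only that the determinant is linear in each column and vanishes when two columns are equal. Under the same assumptions, a variant of the argument shows that every local maximizer also separates the sources.

*Keywords:* Nonnegative blind source separation; Maximum contrast analysis; Identifiability; Stochastic matrix

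## 1. Introduction

Nonnegative blind source separation seeks to recover nonnegative signals from unknown nonnegative mixtures of them. The maximum contrast analysis (MCA) of Yang, Xiang and Xie [1] does so by maximizing the absolute determinant of the separation matrix under linear constraints. Their main result [1, Theorem 2] treats the noiseless model with a square nonsingular mixing matrix. It says that MCA recovers the sources up to order, provided that each source is the only active one at some instant. This is called the pure-source sample assumption.

One approach to such results is geometric. Written in terms of the inverse of the separation matrix, MCA becomes Craig's minimum-volume simplex criterion [2,3], whose identifiability with pure samples was proved by Chan et al. [4]. The proof in [1] rests on a contrast measure defined by the volume of a convex hull, and a comparison of nested simplices is used for a dual criterion in [5]. These volume arguments are intuitive. However, a complete version needs the transformation rule for volume and the strict monotonicity of volume on convex bodies.

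Another approach uses a determinant bound: a nonnegative matrix with unit column sums has absolute determinant at most 1, with equality only for permutation matrices. In [1], this fact is quoted from Wang et al. [6]. The shortest earlier identifiability proof known to us obtains it from Hadamard's inequality, as in the work of Fu et al. [7,8]. That method also covers the weaker assumption of sufficiently scattered sources (see also [9]), which we do not consider. However, its brevity depends on quoting Hadamard's inequality, which does the main work.

In this paper, we show that under the pure-source sample assumption no bound on the determinant is needed. We consider the product of the separation and mixing matrices. If this product is optimal and one of its columns has a positive $i$th entry, that column can be replaced by the $i$th unit vector without losing optimality. Two positive entries in one row would therefore give an optimal matrix with two equal columns, which is impossible. The theorem follows by counting.

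The ingredients are classical. The change of variables is standard [7,8]. Replacing one vertex at a time is the step of Winter's N-FINDR algorithm [10], and linearity of the determinant in one row or column underlies the algorithms of [1,4,11]. The principle that an optimal average involves only optimal terms is familiar from Nash's treatment of mixed strategies [12]. Our contribution is the observation that two applications of this principle make the determinant bound unnecessary. We do not know of an earlier identifiability proof along these lines.

Section 2 gives the model and the identifiability theorem, and Section 3 extends the theorem to local maximizers. Section 4 compares the proof with earlier ones and gives an example. Section 5 contains concluding remarks. The proofs are in the appendices, and Appendix A alone proves the main theorem.

## 2. Identifiability of maximum contrast analysis

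As in [1], the mixing model is

$$\mathbf{X}=\mathbf{A}\mathbf{S} \tag{1}$$

where $\mathbf{S}\in\mathbb{R}^{n\times N}$ holds the sources, $\mathbf{A}\in\mathbb{R}^{n\times n}$ is the mixing matrix, and $\mathbf{X}$ holds the mixtures. We write $\mathbf{1}$ for the all-ones vector, $\mathbf{e}_i$ for the $i$th unit vector, and $g_{ij}$ and $\mathbf{g}^j$ for the entries and columns of a matrix $\mathbf{G}$. Matrix inequalities are entrywise. A matrix is *stochastic* if it is nonnegative and each of its columns sums to 1.

Throughout, we keep the following assumptions of [1]: $\mathbf{A}$ is stochastic and nonsingular, $\mathbf{S}\ge 0$, and $\mathbf{X}$ has no zero column. Corresponding columns of $\mathbf{X}$ and $\mathbf{S}$ then have the same positive sum. Dividing them by this sum gives stochastic matrices $\tilde{\mathbf{X}}$ and $\tilde{\mathbf{S}}$ with

$$\tilde{\mathbf{X}}=\mathbf{A}\tilde{\mathbf{S}}. \tag{2}$$

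The MCA problem [1, Eq. (6)] for the separation matrix $\mathbf{W}\in\mathbb{R}^{n\times n}$ is

$$\begin{aligned}&\text{Maximize: } |\det(\mathbf{W})|\\ &\text{s.t. } \mathbf{1}^{\mathrm T}\mathbf{W}=\mathbf{1}^{\mathrm T},\qquad \mathbf{W}\tilde{\mathbf{X}}\ge 0.\end{aligned} \tag{3}$$

The *pure-source sample assumption* says that each of $\mathbf{e}_1,\ldots,\mathbf{e}_n$ occurs as a column of $\tilde{\mathbf{S}}$. The main theorem is the following.

**Theorem 1** ([1, Theorem 2]). *Under the pure-source sample assumption, every optimal solution $\hat{\mathbf{W}}$ of (3) satisfies*

$$\hat{\mathbf{W}}\mathbf{A}=\mathbf{P} \tag{4}$$

*for some permutation matrix $\mathbf{P}$.*

**Proof.** See Appendix A. □

In [1], problem (3) is motivated by an inequality for the joint contrast degree $J(\tilde{\mathbf{X}})=n!\,\mathrm{vol}(\Omega_{\tilde{\mathbf{X}}})$. Here $\Omega_{\tilde{\mathbf{X}}}$ is the convex hull of the origin and the columns of $\tilde{\mathbf{X}}$. Our proof of Theorem 1 does not involve $J$, and the inequality now follows as a consequence.

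**Corollary 1** ([1, Theorem 1]). *With or without pure-source samples, $J(\tilde{\mathbf{X}})\le J(\tilde{\mathbf{S}})$. If $\mathbf{S}$ has rank $n$, equality holds exactly when $\tilde{\mathbf{X}}=\mathbf{P}\tilde{\mathbf{S}}$ for a permutation matrix $\mathbf{P}$.*

**Proof.** See Appendix B. □

The rank condition is also used in [1, Section 2]. Without it, both contrast degrees are zero for every $\mathbf{A}$.

## 3. Extension to local maximizers

A feasible point of (3) is a *local maximizer* if no feasible point in some neighborhood of it has a larger objective value. A sharp upper bound on the objective does not by itself describe such points. The replacement argument does, once the two columns are moved continuously.

**Theorem 2.** *Under the pure-source sample assumption, every local maximizer $\hat{\mathbf{W}}$ of (3) satisfies (4) for some permutation matrix $\mathbf{P}$.*

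**Proof.** See Appendix C. □

## 4. Comparison and example

### 4.1. Comparing the proofs

The substitution $\mathbf{G}=\mathbf{W}\mathbf{A}$ reduces Theorem 1 to the statement that every maximizer of $|\det(\mathbf{G})|$ over stochastic matrices is a permutation matrix. In this setting, the argument of [7,8] reads

$$1\le|\det(\mathbf{G})|\le\prod_{j=1}^n\|\mathbf{g}^j\|_2\le\prod_{j=1}^n\|\mathbf{g}^j\|_1=1. \tag{5}$$

The second inequality is Hadamard's. It is usually proved by orthogonalization, or by the spectral theorem and the arithmetic–geometric mean inequality. Table 1 lists what this and the other standard routes require when written out in full.

**Table 1.** Ingredients of the different proofs, apart from the change of variables.

| Route | Ingredients |
|---|---|
| Yang, Xiang and Xie [1] | Transformation rule for volume; characterization of $J=1$; the fact that a stochastic matrix with a nonnegative inverse is a permutation matrix |
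| Nested simplices | Determinant as volume; strict monotonicity of volume; uniqueness of the vertices of a simplex |
| Hadamard, Eq. (5) | Hadamard's inequality; comparison of two norms; its equality case |
| Permanent | Expansion of the determinant into $n!$ terms; comparison with the $n^n$ terms of the product of the column sums; equality case |
| Cofactors | Induction on $n$ over the larger class of matrices with column sums at most 1; equality case |
| Appendix A | Linearity in one column, applied twice; vanishing for equal columns |

Each of the first five routes finds the optimal value and then determines where it is attained. Appendix A uses only that the optimal value is nonzero. Its nearest relative is the classical permanent argument, whose equality case also shows that no row has two positive entries. That argument expands all $n$ columns, whereas ours touches only the two columns concerned.

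### 4.2. Why two columns are replaced

Consider

$$\mathbf{G}(u,v)=\frac12\begin{bmatrix}0&1+u&1+v\\ 1&0&1-v\\ 1&1-u&0\end{bmatrix},\qquad \det(\mathbf{G}(u,v))=\frac{1-uv}{4}, \tag{6}$$

which is stochastic for $|u|,|v|\le1$. The inverse of $\mathbf{G}(0,0)$ is $\mathbf{1}\mathbf{1}^{\mathrm T}-2\mathbf{I}$, whose entries are all $\pm1$. By Cramer's rule, replacing any one column of $\mathbf{G}(0,0)$ by any $\mathbf{e}_i$ gives determinant $\pm1/4$. Hence no stochastic replacement of a single column increases the absolute determinant.

Two replacements nevertheless show that $\mathbf{G}(0,0)$ is not optimal. If it were, the argument of Appendix A would make $\mathbf{G}(1,0)$ optimal, and then also $\mathbf{G}(1,1)$, which is singular.

With $\mathbf{A}=\mathbf{I}$, this example also shows that a point which is optimal in each column separately need not be a local maximizer of (3). Thus Theorem 2 is not a convergence guarantee for the columnwise algorithm of [1].

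## 5. Conclusion

For noiseless square nonsingular mixtures with pure-source samples, the identifiability of MCA follows from replacing two columns of an optimal matrix by the same unit vector. The proof needs no volume, no induction and no quoted determinant inequality. It yields the contrast inequality of [1] as a corollary, and a continuous version of it covers all local maximizers under the same assumptions.

## Appendix A

**Proof of Theorem 1.** Put $\mathbf{G}=\mathbf{W}\mathbf{A}$. Since $\mathbf{A}$ is nonsingular and $\mathbf{1}^{\mathrm T}\mathbf{A}=\mathbf{1}^{\mathrm T}$, the first constraint of (3) is equivalent to $\mathbf{1}^{\mathrm T}\mathbf{G}=\mathbf{1}^{\mathrm T}$. Since $\tilde{\mathbf{S}}\ge0$ has every $\mathbf{e}_j$ as a column, the second constraint $\mathbf{G}\tilde{\mathbf{S}}\ge0$ is equivalent to $\mathbf{G}\ge0$. As $\det(\mathbf{G})=\det(\mathbf{W})\det(\mathbf{A})$, the matrix $\hat{\mathbf{W}}\mathbf{A}$ maximizes $|\det|$ over all stochastic $n\times n$ matrices. The maximum $d$ is positive because $\mathbf{I}$ is stochastic.

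Let $\mathbf{G}$ be any maximizer and fix a column $j$. Let $\mathbf{G}_i$ be the stochastic matrix obtained by replacing that column by $\mathbf{e}_i$. By linearity in column $j$,

$$d=\Big|\sum_{i=1}^n g_{ij}\det(\mathbf{G}_i)\Big|\le\sum_{i=1}^n g_{ij}\,|\det(\mathbf{G}_i)|\le\sum_{i=1}^n g_{ij}\,d=d. \tag{7}$$

Hence $\mathbf{G}_i$ is again a maximizer whenever $g_{ij}>0$.

If row $i$ had two positive entries $g_{ij}$ and $g_{ik}$, we could thus replace column $j$ and then column $k$ by $\mathbf{e}_i$. This would give a maximizer with two equal columns, contradicting $d>0$. So each of the $n$ rows has at most one positive entry, while each of the $n$ columns has at least one. Therefore every row and every column has exactly one, and it equals 1 because the columns sum to 1. □

## Appendix B

**Proof of Corollary 1.** The function $|\det|$ attains its maximum on the compact set of stochastic $n\times n$ matrices. By Theorem 1 with $\mathbf{A}=\mathbf{S}=\mathbf{I}$, every maximizer is a permutation matrix. Hence any stochastic $\mathbf{A}$ satisfies $|\det(\mathbf{A})|\le1$, with equality exactly when it is a permutation matrix.

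By (2), $\Omega_{\tilde{\mathbf{X}}}=\mathbf{A}\Omega_{\tilde{\mathbf{S}}}$, so

$$J(\tilde{\mathbf{X}})=|\det(\mathbf{A})|\,J(\tilde{\mathbf{S}})\le J(\tilde{\mathbf{S}}). \tag{8}$$

If $\mathbf{S}$ has rank $n$, then $J(\tilde{\mathbf{S}})>0$, so equality holds exactly when $\mathbf{A}$ is a permutation matrix $\mathbf{P}$. By the same rank condition, $\mathbf{A}=\mathbf{P}$ is equivalent to $\tilde{\mathbf{X}}=\mathbf{P}\tilde{\mathbf{S}}$. □

## Appendix C

**Proof of Theorem 2.** The substitution in Appendix A is linear and invertible, so $\mathbf{G}=\hat{\mathbf{W}}\mathbf{A}$ is a local maximizer of $|\det|$ over stochastic matrices. We have $\det(\mathbf{G})\ne0$. Otherwise the polynomial $\det((1-\tau)\mathbf{G}+\tau\mathbf{I})$ would vanish for all small $\tau\ge0$, although it equals 1 at $\tau=1$.

Suppose that $g_{ij}>0$ and $g_{ik}>0$ with $j\ne k$. Let $\mathbf{G}(u,v)$ be obtained from $\mathbf{G}$ by replacing columns $j$ and $k$ by

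$$(1-u)\mathbf{g}^j+u\,\mathbf{e}_i\qquad\text{and}\qquad(1-v)\mathbf{g}^k+v\,\mathbf{e}_i.$$

Because $g_{ij}$ and $g_{ik}$ are positive, this matrix is stochastic for all sufficiently small $u$ and $v$ of either sign. By linearity in each of the two columns,

$$\frac{\det(\mathbf{G}(u,v))}{\det(\mathbf{G})}=1+\alpha u+\beta v+\gamma uv \tag{9}$$

for some constants $\alpha,\beta,\gamma$ and all real $u,v$.

By local maximality, (9) is at most 1 near the origin. Taking $v=0$ gives $\alpha=0$, taking $u=0$ gives $\beta=0$, and then taking $v=\pm u$ gives $\gamma=0$. Thus $\det(\mathbf{G}(1,1))=\det(\mathbf{G})\neq0$. But $\mathbf{G}(1,1)$ has two equal columns, a contradiction.

Hence each row of $\mathbf{G}$ has at most one positive entry, and the count at the end of Appendix A shows that $\mathbf{G}$ is a permutation matrix. □
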